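# Inferring sparse random graphs from hard constraints: a hierarchy of iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Wang showed that $n^{\Theta(1/\log\log n)}$ samples from the hard-core model are necessary and sufficient to recover a graph drawn from $\mathcal G(n,d/n)$. We ask what this rate becomes under other hard constraints, and find that it is the first of an infinite sequence.

For $H$-colorings with bounded vertex activities, on $\mathcal G(n,d/n)$ without short cycles, the worst-case sample complexity is $n^{\Theta(1/\log\cdots\log n)}$. The number of logarithms is the length of a cop-and-robber game on $H$, and every number from two upward occurs. When the game never ends, the exponent depends on $\log^* n$ instead. For proper $q$-colorings with distinct color weights and $d<q-1$, the sample complexity is $n^{\Theta((q-1)^{-\log^* n})}$.

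## 1 Introduction

### 1.1 Background

A Markov random field with hard constraints forbids certain pairs of spins from appearing on adjacent vertices. The permitted pairs form a *constraint graph* $H$, and the permitted configurations on a graph $G$ are its *$H$-colorings*. Independent sets, proper colorings and Lipschitz height functions are standard examples. In the model selection problem, we receive independent random $H$-colorings of an unknown graph $G$ and must output $G$.

Srivastava and Wang [14] studied this problem for independent sets in the Erdős–Rényi graph $\mathcal G(n,d/n)$, and found the sample complexity to be $n^{\Theta(1/\log\log n)}$. This is exponential in the maximum degree, because a vertex can be occupied only when all its neighbors are vacant. They expected their methods to extend readily to other hard constraints, such as colorings.

Under other constraints, however, a change at one vertex may force changes at its neighbors, then at their neighbors, and so on. This suggests the question we study: *which sample complexities can a hard-constraint model have on $\mathcal G(n,d/n)$, and what feature of $H$ selects among them?*

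### 1.2 Contributions

We associate with $H$ its *pursuit depth* $k(H)\in\{2,3,\dots,\infty\}$, which is computable in polynomial time (section 2.2). Write $\log^{(k)}$ for the $k$-fold logarithm.

**Theorem 1.1** (Informal). *Let $H$ be connected and non-bipartite, with $q$ spins and at least one forbidden pair. Let $G$ be drawn from $\mathcal G(n,d/n)$ conditioned on having girth larger than a suitable constant. In the worst case over vertex activities in $[1,K]$, where $K\ge q$ is fixed, the sample complexity of recovering $G$ is*

- *$n^{\Theta(1/\log^{(k)}n)}$ for every $d>0$, if $k=k(H)$ is finite;*
- *$n^{2^{-\Theta(\log^*n)}}$ for every $d<d_0$, where $d_0=d_0(H)>1$, if $k(H)=\infty$.*

*The upper bounds are attained in time $n^{2+o(1)}$.*

Some condition on short cycles is needed at this level of generality, since a triangle may have no $H$-coloring. The next theorem needs neither the conditioning nor activities that vary between vertices.

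**Theorem 1.2** (Informal). *Let $G$ be drawn from $\mathcal G(n,d/n)$.*

- *For each $k\ge2$ there is an $H$ whose uniformly random $H$-colorings have sample complexity $n^{\Theta(1/\log^{(k)}n)}$ for every $d>0$.*
- *For $q\ge3$ and $d<q-1$, proper $q$-colorings with any fixed, pairwise distinct color weights have sample complexity $n^{\Theta((q-1)^{-\log^*n})}$.*

The hard-core model has $k=2$. Every other rate above exceeds $e^{O(\Delta)}\log n$, where $\Delta$ is the maximum degree. That is the form of the known bounds for the hard-core model [4] and for soft constraints [11]. The closest work on general $H$, by Blanca, Chen, Štefankovič and Vigoda [3], treats worst-case graphs of bounded degree.

The logarithms come from the fact that the largest ball of radius $k-1$ in $G$ has about $\log n/\log^{(k)}n$ vertices [8, 9]. We show that $k(H)-1$ is exactly the radius that matters for inference. The upper bound needs a new test for nearby pairs of vertices. The lower bound needs trees whose degrees grow like a tower of exponentials from the leaves to the root.

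Theorem 1.1 is the combination of Theorems 3.1, 3.3 and 3.5. Theorem 1.2 is proved in section 4. Section 5 discusses earlier work and the ideas we take from it.

## 2 Preliminaries

Let $L_0=n$ and $L_{j+1}=\log L_j$, and let $\log^*n$ be the least $j$ with $L_j\le1$. We write "whp" for probability $1-o(1)$, and $B(v,r)$ for the set of vertices within distance $r$ of $v$ in $G$. Constants may depend on the model and on $d$.

We write $\mathcal G_{>g}(n,d/n)$ for $\mathcal G(n,d/n)$ conditioned on having girth greater than $g$. For fixed $g$ this event has probability bounded away from zero [10], so whp statements survive the conditioning.

### 2.1 $H$-colorings

Throughout, $H$ is a connected non-bipartite graph, with loops allowed, on a set $\Omega$ of $q$ spins. We write $a\sim b$ for adjacency, $N(a)$ for the neighborhood of $a$, and $N(S)=\bigcup_{a\in S}N(a)$. We assume that $a\not\sim b$ for some spins $a,b$, possibly equal.

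There is a constant $m$ such that any two spins are joined by walks of every length at least $m$. Also, *for every $\ell\ge2$, some walk of length $\ell$ has non-adjacent ends*. Otherwise, by repeated shortcutting, all walks of length $\ell^i$ would have adjacent ends, and so all pairs of spins would be adjacent.

A map $\sigma:V\to\Omega$ *violates* a pair $uv$ if $\sigma_u\not\sim\sigma_v$. It is a *coloring* of $G$ if it violates no edge. Given activities $w_v:\Omega\to[1,K]$, samples are colorings drawn independently from
$$\mu_G(\sigma)\propto\prod_{v\in V}w_v(\sigma_v).$$

Our upper bounds hold for arbitrary unknown activities in $[1,K]$. In our lower bounds, the vectors $w_v$ are drawn independently from a finitely supported distribution $\nu$ and are revealed to the estimator.

An estimator *succeeds whp* if the probability that $G$ is colorable and the output differs from $G$ is $o(1)$. It *fails whp* if the probability that $G$ is colorable and the output equals $G$ is $o(1)$. Colorability is automatic when $H$ has a loop.

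**Observation 2.1.** *Let $\mathcal A,\mathcal E$ be sets of colorings and let $U\subseteq V$. If each member of $\mathcal A$ agrees outside $U$ with a member of $\mathcal E$, then $\mu_G(\mathcal A)\le(qK)^{|U|}\mu_G(\mathcal E)$.*

Indeed, each member of $\mathcal E$ is used at most $q^{|U|}$ times, and the weights differ by a factor of at most $K^{|U|}$.

### 2.2 Pursuit depth

A robber and a cop take turns moving along edges of $H$, the robber first. The cop wins by moving onto the robber. The positions from which the cop can catch a robber at $a$ within $j$ rounds are given by
$$W_0(a)=\{a\},\qquad W_{j+1}(a)=\bigcap_{a'\sim a}N(W_j(a')).\tag{1}$$
By induction, $W_j(a)\subseteq W_{j+1}(a)$, and $b\in W_j(a)$ implies $W_j(b)\subseteq W_j(a)$. In particular, the sets stabilize within $q^2$ rounds.

**Definition 2.1. (Pursuit depth).** $k(H)$ is the least $j$ such that, for all spins $a,a'$, some $b\in W_j(a)$ and $b'\in W_j(a')$ satisfy $b\not\sim b'$. If there is no such $j$, then $k(H)=\infty$.

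We have $W_1(a)=\{b:N(b)\supseteq N(a)\}$. So if $a\sim a'$, every spin of $W_1(a)$ is adjacent to every spin of $W_1(a')$. Hence $k(H)\ge2$.

**Example 2.1. (Hard-core model).** Here $\Omega=\{0,1\}$ and only the pair $1,1$ is forbidden. Since $1\in W_2(0)\cap W_2(1)$, we have $k=2$.

**Example 2.2. (Proper colorings).** For $H=K_q$ with $q\ge3$, we have $W_j(a)=\{a\}$ for all $j$, so $k=\infty$.

**Observation 2.2.** *Let $\sigma$ be a coloring, suppose that $B(v,j)$ induces a tree, and let $b\in W_j(\sigma_v)$. There is a coloring $\tau$ with $\tau_v=b$ such that $\tau_x\in W_{j-i}(\sigma_x)$ for $x$ at distance $i\le j$ from $v$, and $\tau=\sigma$ at all distances $j$ or more.*

To construct $\tau$, choose its spins outward from $v$ using eq. (1).

### 2.3 Balls in $\mathcal G(n,d/n)$

**Lemma 2.3.** *Fix $r\ge1$, and fix $\rho\in(0,1)$ with $d\rho<1$. Whp, every vertex $v$ satisfies*

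*(a) $|B(v,r)|=O(L_1/L_{r+1})$;*

*(b) $\sum_x\rho^{\operatorname{dist}(v,x)}=O(\rho^{\log^*n}\log n)$.*

Part (a) is classical for $r=1$. The general case is due to Garapaty, Lokshtanov, Maji and Pothen [9], and Frieze and Raut [8] found the sharp constant. We prove part (b) in appendix A.

## 3 Inference in $H$-coloring models

### 3.1 Upper bound: finite pursuit depth

Let $k=k(H)<\infty$. Let $\beta=O(L_1/L_k)$ be the bound of Lemma 2.3(a) for radius $k-1$, and put $p=(qK)^{-3\beta}/\log^3n$. For a graph $F$ on $V$, let $\mathcal S_F(\sigma,U)$ be the set of maps that equal $\sigma$ outside $U$ and violate no edge of $F$ meeting $U$. The algorithm has two steps.

- **Step 1.** Draw $\lceil3\log n/p\rceil$ samples. Let $\Gamma$ be the graph of all pairs that no sample violates.
- **Step 2.** Draw $\lceil\log n\rceil$ fresh samples. Call $\sigma$ a *witness* for $(x,y,z,U)$ if there are $\tau,\tau'\in\mathcal S_\Gamma(\sigma,U)$ with
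$$\tau_z=\tau'_z\quad\text{and}\quad\tau_x\not\sim\tau'_y.\tag{2}$$
  - Output an edge $xy$ of $\Gamma$, with $x<y$, if for every $\Gamma$-neighbor $z\ne y$ of $x$ there is a set $U$ for which a majority of the fresh samples are witnesses.
  - Here $U$ ranges over the sets of size at most $3\beta$ that contain $x,y,z$ and lie within $\Gamma$-distance $k$ of $x$.

**Theorem 3.1.** *Let $k=k(H)<\infty$, $d>0$ and $g\ge4k^2+1$. For $G$ drawn from $\mathcal G_{>g}(n,d/n)$, the algorithm succeeds whp, using $n^{O(1/L_k)}$ samples and time $n^{2+o(1)}$.*

The definition of $k$ ensures that Step 1 rejects distant pairs. It does not directly handle nearby pairs, because the changes made around the two vertices may conflict. Step 2 instead looks for a vertex $z$ that separates $x$ from $y$. The following lemma shows that no vertex appears to separate a true edge.

**Lemma 3.2.** *Let $G$ have girth greater than $4k^2+1$, let $xy$ be an edge, and let $z\notin\{x,y\}$. Suppose that*
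$$U=B(x,k-1)\cup B(y,k-1)\cup B(z,k-1)$$
*lies in $B(x,2k^2)$. Then for every coloring $\sigma$, some $\tau,\tau'\in\mathcal S_G(\sigma,U)$ satisfy eq. (2).*

*Proof.* The ball $B(x,2k^2)$ induces a tree, which the edge $xy$ cuts into two sides. The conclusion is symmetric in $x$ and $y$, so we may assume that $z$ is on the side of $x$. Suppose that the conclusion fails. Write $\mathcal S=\mathcal S_G(\sigma,U)$ and $Y(c)=N(c)\cap W_k(\sigma_y)$.

We first claim that
$$\tau,\tau'\in\mathcal S,\ \ \tau_z=\tau'_z\quad\Longrightarrow\quad Y(\tau_x)=Y(\tau'_x).\tag{3}$$
Let $b'\in Y(\tau'_x)$. Observation 2.2 gives a member of $\mathcal S$ with spin $b'$ at $y$. Use it on the side of $y$, and use $\tau'$ on the side of $x$. Since $b'\sim\tau'_x$, the result is in $\mathcal S$. It agrees with $\tau$ at $z$, so the failure of eq. (2) gives $\tau_x\sim b'$. Exchanging $\tau$ and $\tau'$ gives the reverse inclusion.

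Next we show, by induction on $j\le k$, that $Y(b)=Y(\sigma_x)$ for all $b\in W_j(\sigma_x)$. This is trivial for $j=0$. For $j\ge1$, Observation 2.2 applied at $x$ gives $\tau\in\mathcal S$ with $\tau_x=b$ and $\tau_z\in W_{j-1}(\sigma_z)$. Apply the observation to $\sigma$ again, now at $z$ and with parameter $j-1$. This gives $\tau'\in\mathcal S$ with $\tau'_z=\tau_z$ and $\tau'_x\in W_{j-1}(\sigma_x)$. By eq. (3) and the induction hypothesis, $Y(b)=Y(\tau'_x)=Y(\sigma_x)$.

Finally, choose non-adjacent spins $b\in W_k(\sigma_x)$ and $b'\in W_k(\sigma_y)$. Since $\sigma_x\sim\sigma_y$, eq. (1) gives a neighbor $c$ of $b'$ in $W_{k-1}(\sigma_x)$. Then $b'\in Y(c)=Y(b)$, a contradiction. □

*Proof of Theorem 3.1.* Fix a colorable $G$ satisfying Lemma 2.3(a) for the radii $k-1$ and $2k^2$. We always have $G\subseteq\Gamma$. Call the other edges of $\Gamma$ *false*. By a union bound, with probability at least $1-1/n$ every false edge has violation probability at most $p$ under $\mu_G$. Fix such a $\Gamma$.

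Suppose that $\operatorname{dist}(u,v)\ge2k$. Then $B(u,k-1)$ and $B(v,k-1)$ are disjoint, and no edge joins them. By Observation 2.2 and the definition of $k$, any coloring can be changed inside these balls so as to violate $uv$. By Observation 2.1, the violation probability is at least $(qK)^{-2\beta}>p$.

Thus the ends of every false edge are at distance less than $2k$. The $\Gamma$-ball of radius $k$ around $x$ therefore lies in the tree induced by $B(x,2k^2)$, and has $o(\log n)$ vertices. Consequently Step 2 examines $n^{1+o(1)}$ sets $U$, each by exhaustive search in time $n^{o(1)}$. This gives the running time.

Call $\sigma$ *exceptional* for $U$ if $\mathcal S_G(\sigma,U)\ne\mathcal S_\Gamma(\sigma,U)$. Such a $\sigma$ agrees outside $U$ with a coloring that violates a false edge meeting $U$. There are at most $\log^2n$ such edges, so Observation 2.1 gives
$$\mu_G(\sigma\text{ is exceptional for }U)\le(qK)^{3\beta}\,p\log^2n=1/\log n.$$
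The probability that half or more of the fresh samples are exceptional for $U$ is therefore $n^{-\omega(1)}$. Whp this happens for none of the sets examined.

If $xy$ is an edge of $G$, then for each $z$ the set $U$ of Lemma 3.2 is examined. Every non-exceptional sample is a witness for it, so $xy$ is output.

If $xy$ is false, let $z$ be the neighbor of $x$ on the shortest path to $y$ in $G$. For every examined $U$, the vertices $x$ and $y$ lie in different components of $G[U\setminus\{z\}]$. Given $\tau,\tau'$ as in eq. (2), use $\tau$ on the component of $x$ and $\tau'$ elsewhere. The result belongs to $\mathcal S_G(\sigma,U)$ and violates $xy$. Thus every witness is exceptional, and $xy$ is not output. □

### 3.2 Upper bound: infinite pursuit depth

When $k(H)=\infty$, a change of spin can propagate arbitrarily far. We can still make it die out along most branches.

A *recoloring rule* takes the old spins $a\sim a'$ of a parent and its child, and the new spin $b$ of the parent. It outputs a random new spin $b'\sim b$ for the child, with $b'=a'$ whenever $b=a$. It has *rate* $\rho<1$ if there is a constant $C$ such that, along every walk $a_0,a_1,\dots$ in $H$ and from every $b_0$,
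$$\mathbf P[b_j\ne a_j]\le C\rho^j.$$

Every $H$ has such a rule: when $b\ne a$, choose $b'$ uniformly from $N(b)$. The two walks then merge within any $m$ steps with probability at least $q^{-m}$. This gives the rate $\rho=(1-q^{-m})^{1/m}$.

For $H=K_q$ there is a rule of rate $1/(q-1)$. Put $b'=a'$ unless $a'=b$, and in that case choose $b'$ uniformly from $N(b)$. A disagreement passes to the next vertex only if the random color equals the old color of that vertex.

**Theorem 3.3.** *Suppose that $H$ has a recoloring rule of rate $\rho$, and that $d\rho<1$. Let $G$ be drawn from $\mathcal G_{>g}(n,d/n)$ with $g\ge2m$, or from $\mathcal G(n,d/n)$ if $H=K_q$. Then Step 1 alone, run with $n^{O(\rho^{\log^*n})}$ samples, succeeds whp.*

We first deal with short cycles.

**Lemma 3.4.** *Let $u,v$ be distinct non-adjacent vertices of a graph $F$. Suppose that each component of $F$ contains $u$ or $v$ and has at most one cycle. If $H=K_q$, or if $F$ has girth greater than $2m$, then some coloring of $F$ violates $uv$.*

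*Proof.* For $K_q$, identify $u$ and $v$. The result is loopless and consists of a tree and at most two further edges. Each of its simple subgraphs has a vertex of degree at most two, so it is 3-colorable.

In the other case, color a shortest $u$–$v$ path by a walk with non-adjacent ends. If there is no such path, give $u$ and $v$ non-adjacent spins. Extend the coloring one vertex at a time, keeping the colored part of each component connected. When this part first meets a cycle, it does so in an arc with at most half of the cycle's edges. The rest of the cycle has at least $m$ edges, and we color it in one step by a walk between the prescribed ends. □

*Proof of Theorem 3.3.* Let $R=\lceil\sqrt{\log n}\rceil$. Whp the following hold uniformly in $v$:

1. $\sum_x\rho^{\operatorname{dist}(v,x)}\le X$, where $X=\Theta(\rho^{\log^*n}\log n)$;
2. the number of vertices at distance $R$ from $v$ is $o(\rho^{-R})$;
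3. $B(v,3R+1)$ induces a graph with at most one cycle.

The first is Lemma 2.3(b). The second follows from the same lemma with a slightly larger $\rho$. If the third fails, then $G$ contains a path on $t=O(R)$ vertices with two additional edges among them. The expected number of these is at most $\sum_tt^4d^{t+1}/n=o(1)$.

Fix non-adjacent vertices $u,v$, and call the distance from $\{u,v\}$ the *depth*. Let $U$ be the set of vertices of depth at most $R$, and fix a breadth-first forest on $U$ with roots $u$ and $v$. By property 3, each component of $G[U]$ has at most one cycle. So $G[U]$ has at most two *extra* edges outside the forest.

Choose a constant integer $\ell\ge1$ with $4C\rho^\ell\le1/4$. For some $j_0\in\{0,\ell,\dots,4\ell\}$, no end of an extra edge has depth in $(j_0,j_0+\ell]$. Let $F$ be the subgraph induced by the vertices of depth at most $j_0$. Each extra edge either lies in $F$ or has both ends deeper than $j_0+\ell$. Lemma 3.4 gives a coloring $\xi$ of $F$ that violates $uv$.

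Given a coloring $\sigma$, define a random map $\tau$ as follows. Put $\tau=\xi$ on $F$, apply the recoloring rule down the forest, and put $\tau=\sigma$ outside $U$. A vertex of depth $j\ge j_0$ changes with probability at most $C\rho^{j-j_0}$. So with probability at least $3/4-o(1)$, no vertex of depth $R$ changes, and neither does any end of an extra edge outside $F$. In that case $\tau$ is a coloring of $G$.

Let $I$ consist of the vertices of $F$ and the children of all changed vertices. Property 1 gives $\mathbf E|I|=O(X)$. By Markov's inequality, there is an integer $M=O(X)$, independent of $\sigma,u,v$, such that some outcome $\tau(\sigma)$ is a coloring and has $|I|\le M$.

We can recover $\sigma$ from $\tau(\sigma)$ and the list of spins of $\sigma$ on $I$ in breadth-first order. Indeed, the spins already read determine which vertex of $I$ comes next. Thus $\sigma\mapsto\tau(\sigma)$ is at most $q^M$-to-one, and it changes weights by a factor of at most $K^M$. Every non-edge is therefore violated with probability at least $(qK)^{-M}$. By a union bound, $\lceil3(qK)^M\log n\rceil$ samples suffice. □

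### 3.3 Lower bound

In this section, a *tree* is a finite rooted tree with an activity vector from the support of $\nu$ at each vertex. Let $\pi_T$ be the law of the root spin of a tree $T$. A *bundle* is a finite list of trees $T_1,\dots,T_t$, and its *message* is
$$\varphi(b)=\prod_i\pi_{T_i}(N(b))>0.$$
Joining the roots of the bundle to a vertex multiplies the weight of spin $b$ at that vertex by a constant times $\varphi(b)$.

**Definition 3.1. (Forced sets).** A set of spins is *1-forced* if it is the set of maximizers of a message. It is *$(j+1)$-forced* if it is a nonempty intersection $N(S_1)\cap\dots\cap N(S_t)$, where $1\le t\le q$ and each $S_i$ is $j$-forced. An integer $r\ge1$ is *obstructed* if there are $r$-forced sets $S,S'$ with every spin of $S$ adjacent to every spin of $S'$.

Call $\nu$ *rich* if $W_1(a)$ is 1-forced for each spin $a$ whose neighborhood is maximal under inclusion.

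Rich distributions exist for every $H$ as soon as $K\ge q$. To see this, take a single vertex with activity $q$ on $N(a)$ and $1$ elsewhere. Up to normalization, its message is $q|N(a)|$ if $N(b)=N(a)$. For any other $b$, maximality implies that $N(b)$ misses a spin of $N(a)$, so the message is at most $q(|N(a)|-1)+q-|N(a)|$. Hence any $\nu$ whose support contains these vectors is rich. For the hard-core model, a single leaf shows that every $\nu$ is rich.

**Theorem 3.5.** *Let $d>0$, and let $G$ be drawn from $\mathcal G(n,d/n)$ or from $\mathcal G_{>g}(n,d/n)$.*

*(a) If $r$ is obstructed, there is $c>0$ such that every estimator using at most $n^{c/L_{r+1}}$ samples fails whp.*

*(b) If every $r$ is obstructed, there is $c>0$ such that every estimator using at most $n^{c\,q^{-2\log^*n}}$ samples fails whp.*

*(c) If $\nu$ is rich, every $r$ with $1\le r<k(H)$ is obstructed.*

With $r=k-1$, parts (a) and (c) match Theorem 3.1. It is enough to treat the unconditioned graph. We begin with the reason that estimators fail.

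**Observation 3.6.** *Let $\delta=\delta(n)\le1/2$. Suppose that whp $G$, if colorable, has an edge $e$ that a sample from $\mu_{G-e}$ violates with probability at most $\delta$. Then every estimator using $s\le1/\delta$ samples fails whp.*

*Proof.* Every coloring $\sigma$ of such a $G$ has $\mu_{G-e}(\sigma)\ge(1-\delta)\mu_G(\sigma)$. Given the activities and any samples from $G$, the ratio of the posterior probabilities of $G-e$ and $G$ is thus at least
$$\frac{n-d}{d}(1-\delta)^s\ge\frac{n-d}{4d}>1$$
for large $n$. So the maximum *a posteriori* estimator, which is optimal, does not output $G$. □

**Definition 3.2. (Towers).** Fix a *width* $Q\ge2$ and integer *multiplicities* $D_1,\dots,D_r\ge2$, and put $P=D_1\cdots D_r$. A tower of height 1 is a root joined to $D_1$ copies of a bundle. A tower of height $j>1$ is a root joined to $D_j$ copies of each of at most $Q$ towers of height $j-1$. The roots of the subtowers of height $j$ form *level $j$*, and the levels together form the *skeleton*.

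In a tower of height $r$, level $j$ has at most $Q^{r-j}P/(D_1\cdots D_j)$ vertices. The skeleton therefore has at most $Q^rP/D_1$ vertices.

**Lemma 3.7.** *Fix $Q$ and a finite collection of bundles. Let $r=r(n)\ge1$ satisfy $L_{r+1}\ge1$. There are multiplicities with*
$$P=\Omega\!\left(\frac{\log n}{Q^rL_{r+1}}\right),\qquad D_1=\lfloor L_r\rfloor\ \text{ if }r\ge2,$$
*such that the following holds. Given two towers of height $r$ with these parameters, whp $G$ has a component that consists of copies of the two towers, activities included, and an edge between their roots.*

The proof is in appendix B. The next lemma shows that a tower can confine the spin of its root.

**Lemma 3.8.** *There are constants $\gamma>0$ and $C_1\ge2$, and a finite collection of bundles, with the following property. If $S$ is $r$-forced and $D_1\ge C_1q^r$, then some tower $T$ of height $r$ and width $q$ has $\pi_T(S)\ge1-e^{-\gamma P}$.*

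*Proof.* Fix one bundle for each 1-forced set. Choose $\gamma$ so that each of their messages, outside its set of maximizers, is at most $e^{-2\gamma}$ times its maximum.

Build $T$ by following Definition 3.1, labeling each vertex of level $j$ by a $j$-forced set. The root has label $S$. A vertex of level $j>1$ with label $\bigcap_iN(S_i)$ has $D_j$ children with each label $S_i$. A vertex of level 1 carries $D_1$ copies of the bundle for its label. The skeleton has arbitrary activities from the support of $\nu$.

After summing over the bundles, a coloring $\eta$ of the skeleton has weight proportional to
$$\prod_{v\text{ in the skeleton}}w_v(\eta_v)\prod_{v\text{ in level }1}\varphi_v(\eta_v)^{D_1}.$$
Working down from the root, we can choose a coloring $\eta^*$ in which every spin belongs to its label. It maximizes each factor of the second product.

If a vertex of level $j>1$ has a spin outside its label, then that spin lies outside some $N(S_i)$. All $D_j$ corresponding children then have spins outside their labels. So if the root spin is outside $S$, at least $P/D_1$ vertices of level 1 have spins outside their labels. Comparing with $\eta^*$ gives
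$$1-\pi_T(S)\le(qK)^{q^rP/D_1}e^{-2\gamma P}\le e^{-\gamma P},$$
provided that $C_1\ge\log(qK)/\gamma$. □

*Proof of Theorem 3.5.* Let $S,S'$ be sets showing that $r$ is obstructed. Suppose that the multiplicities of Lemma 3.7, with $Q=q$, satisfy $D_1\ge C_1q^r$. Then whp $G$ has a component consisting of the towers for $S$ and $S'$ and an edge $e$ between their roots. A sample from $\mu_{G-e}$ violates $e$ with probability at most $2e^{-\gamma P}$. By Observation 3.6, every estimator using at most $e^{\gamma P}/2$ samples fails whp.

For (a), $r$ is fixed, so $D_1\to\infty$ and $P=\Omega(L_1/L_{r+1})$.

For (b), take the largest $r$ with $L_r\ge2C_1q^{\log^*n}$. For large $n$ we have $2\le r<\log^*n$ and $1\le L_{r+1}<2C_1q^{\log^*n}$. Hence $D_1\ge C_1q^r$ and $P=\Omega(q^{-2\log^*n}\log n)$.

For (c), call a spin $a$ *$j$-maximal* if $b\in W_j(a)$ implies $a\in W_j(b)$. Since "$b\in W_j(a)$" is a preorder, each $W_j(a)$ contains a $j$-maximal spin. Moreover, if $a$ is $j$-maximal, so is every spin of $W_j(a)$. We claim that

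> for $j\ge1$ and each $j$-maximal $a$, there is a $j$-forced set $S$ with $a\in S\subseteq W_j(a)$.

For $j=1$ this is richness. Suppose that it holds for $j$. Let $a$ be $(j+1)$-maximal, let $a'\sim a$, and choose a $j$-maximal $c\in W_j(a')$. By eq. (1), $c$ has a neighbor $b\in W_{j-1}(a)\subseteq W_{j+1}(a)$. The maximality of $a$ gives $a\in W_{j+1}(b)$, so $a$ has a neighbor $a''\in W_j(c)$. This spin is $j$-maximal, so there is a $j$-forced set $S_{a'}$ with
$$a''\in S_{a'}\subseteq W_j(a'')\subseteq W_j(a').$$
The set $\bigcap_{a'\sim a}N(S_{a'})$ then contains $a$ and lies in $W_{j+1}(a)$. This proves the claim.

If $r<k(H)$, there are spins $a,a'$ with all of $W_r(a)$ adjacent to all of $W_r(a')$. Each of these two sets contains an $r$-maximal spin and hence, by the claim, an $r$-forced set. So $r$ is obstructed. □

## 4 Inference with identical activities

We now draw $G$ from $\mathcal G(n,d/n)$ without conditioning, and give every vertex the same activity vector $\lambda$.

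### 4.1 Height functions

Let $H_h$ have spins $-h,\dots,h$, with $a\sim b$ when $|a-b|\le1$. Its colorings are the 1-Lipschitz functions with values in this range.

**Theorem 4.1.** *For every $h\ge1$, there is a vector $\lambda$ of positive integers for which $H_h$ has sample complexity $n^{\Theta(1/L_{h+1})}$ for every $d>0$. The upper bound holds for all bounded activities.*

*Proof.* Let $u,v$ be non-adjacent and let $\sigma$ be a coloring. Put $\tau_u=1$ and $\tau_v=-1$. At distance $i\ge1$ from $\{u,v\}$, let $\tau$ be $\sigma$ truncated to the interval $[1-i,i-1]$. Then $\tau$ is 1-Lipschitz, violates $uv$, and equals $\sigma$ outside $B(u,h)\cup B(v,h)$. By Observation 2.1 and Lemma 2.3(a), Step 1 succeeds with $n^{O(1/L_{h+1})}$ samples.

For the lower bound we show that $\{0\}$ is $h$-forced. Since $0\sim0$, Theorem 3.5(a) then applies with $r=h$. If $h=1$, the message of a single leaf is maximized only at $0$. If $h\ge2$, it suffices to make $\{h-1\}$ and $\{1-h\}$ 1-forced, since applying $N$ to them $h-1$ times gives $\{0,\dots,h\}$ and $\{-h,\dots,0\}$.

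For a large integer $M$, put
$$\lambda(1-h)=3M,\qquad\lambda(2-h)=\lambda(h-2)=2M,\qquad\lambda(h)=4M,$$
and put $\lambda=1$ elsewhere. Up to normalization, the message of a single leaf is $6M+1$ at $h-1$ and at most $5M+1$ elsewhere. So $\{h-1\}$ is 1-forced.

Now take a long path rooted at one end. Let $A$ be the adjacency matrix of $H_h$. As the length grows, the root law tends to the normalized Perron vector $z$ of $\operatorname{diag}(\lambda)A$, with eigenvalue $\kappa$, and the message tends to $y=Az$.

As $M\to\infty$, the matrix $\operatorname{diag}(\lambda)A/M$ converges. The nonzero eigenvalues of the limit are $5$, $4$ and, if $h\ge3$, $2$. They come from the blocks $\{1-h,2-h\}$, $\{h\}$ and $\{h-2\}$. The top eigenvalue is simple, so $z(1-h)\to3/5$ and $z(2-h)\to2/5$. Thus $y\to1$ at these two spins, and its limit is at most $3/5$ elsewhere. Finally, since $\lambda(-h)=\lambda(3-h)=1$,
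$$y(1-h)-y(2-h)=z(-h)-z(3-h)=\frac{y(-h)-y(3-h)}{\kappa}.$$
The numerator tends to $3/5-2/5>0$. So for large $M$, a sufficiently long path shows that $\{1-h\}$ is 1-forced. □

*Remark 4.1.* Replace each spin $a$ by $\lambda(a)$ copies, with copies adjacent when the originals are. A uniformly random coloring by the new graph is a sample from the model above together with independent uniform choices of copies. The two models therefore have the same sample complexity, which proves the first part of Theorem 1.2. Comparing Theorem 4.1 with Theorems 3.1 and 3.5 also shows that $k(H_h)=h+1$.

### 4.2 Proper colorings

For proper colorings we can identify the base of the exponential in $\log^*n$. The graph $G$ is whp $q$-colorable for $d<2(q-1)\log(q-1)$ [1], which covers the range below.

**Theorem 4.2.** *Let $H=K_q$ with $q\ge3$, and let $\lambda(1)>\dots>\lambda(q)$. For $0<d<q-1$, the sample complexity is $n^{\Theta((q-1)^{-\log^*n})}$. The lower bound holds for every $d>0$.*

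*Proof.* The upper bound is Theorem 3.3 with $\rho=1/(q-1)$.

For the lower bound, we first show that for each color $a$, there are trees whose root has color $a$ with probability arbitrarily close to one. We use downward induction on $a$. A leaf multiplies the weight of root color $b$ by $\sum_c\lambda(c)-\lambda(b)$, which strictly increases with $b$. Attach enough leaves to make all colors smaller than $a$ negligible compared with $a$. Then, for each $a'>a$, attach a tree whose root has color $a'$ with probability sufficiently close to one. This suppresses the colors larger than $a$.

Let $C_2=4qK$. Fix trees $T_0(a)$ whose root differs from $a$ with probability at most $\delta_0=1/(eC_2)$. Let $T_j(a)$ be a root joined to $D_j$ copies of $T_{j-1}(a')$ for each $a'\ne a$. This is a tower of width $q-1$.

Let $\delta_j$ be the maximum over $a$ of the probability that the root of $T_j(a)$ differs from $a$. If this root has color $b\ne a$, then all copies of $T_{j-1}(b)$ must avoid $b$ at their roots. Comparing with root color $a$ gives, as long as $\delta_{j-1}\le1/(2q)$,
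$$\delta_j\le qK\left(\frac{\delta_{j-1}}{(1-\delta_{j-1})^{q-1}}\right)^{D_j}\le qK(2\delta_{j-1})^{D_j}.$$
Since $D_j\ge2$, this implies $C_2\delta_j\le(C_2\delta_{j-1})^{D_j}$. By induction, $\delta_r\le e^{-P}$. Unlike Lemma 3.8, this estimate allows $D_1$ to be bounded.

Take the largest $r$ with $L_{r+1}\ge1$, so that $L_{r+1}<e$ and $r<\log^*n$. By Lemma 3.7, whp $G$ has a component formed by joining $T_r(1)$ to $T_r(2)$, with $P=\Omega((q-1)^{-\log^*n}\log n)$. Observation 3.6 applies to the joining edge with $\delta=2e^{-P}$. □

## 5 Inference under degree bounds, and other earlier work

For soft constraints, Bresler, Mossel and Sly [5] showed that $\Theta(\log n)$ samples are necessary and sufficient on graphs of bounded degree, under mild non-degeneracy conditions. Anandkumar, Tan, Huang and Willsky [2] obtained the same order for the Ising model on $\mathcal G(n,d/n)$ under correlation decay. Klivans and Meka [11] need $e^{O(\Delta)}\log n$ samples at any fixed temperature, which is $n^{O(1/\log\log n)}$ on $\mathcal G(n,d/n)$.

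Our Step 1 is the algorithm used for the hard-core model in [14] and by Bresler, Gamarnik and Shah [4], and for general $H$ by Blanca *et al.* [3]. The last paper characterizes the $H$ for which all colorable graphs are identifiable. It gives algorithms for proper colorings with $q>\Delta$, under Dobrushin's condition, and for permissive systems. It also constructs bounded-degree instances that need $e^{\Omega(n)}$ samples. Those instances contain many short cycles, whereas our obstructions are trees that occur in a typical random graph. Placing the obstruction in an isolated forest is the "faithful copy" idea of [14], where the forests have $O(\log n/\log\log n)$ vertices. Lemma 3.7 supplies larger trees.

The game of section 2.2 is a version of the one studied by Nowakowski and Winkler [12]. Brightwell and Winkler [7] connected it to $H$-colorings through dismantlability, and Briceño, Bulatov, Dalmau and Larose [6] extended their theory to relational structures. We take from this work the principle that a strategy for the cop recolors a tree, while a strategy for the robber freezes it. The changes in section 3.2 are rearrangements in the sense of Semerjian [13], who studied their typical size. Exact recovery depends on the most expensive ones.

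## 6 Future Work

Three gaps remain. First, for $k(H)=\infty$ we determine the base of the exponential in $\log^*n$ only for proper colorings. A natural guess is that in general it is the best rate of a recoloring rule. Second, Theorem 3.3 requires $d\rho<1$, and we do not know the sample complexity of weighted colorings for $d\ge q-1$. Third, Theorem 1.1 concerns worst-case activities, and its lower bound applies to a given $\nu$ when $\nu$ is rich. For other $\nu$, Theorem 3.5(a) still gives a lower bound for each obstructed $r$, but we have no general matching upper bound.

## References

[1] Achlioptas, D., and Naor, A. The two possible values of the chromatic number of a random graph. *Annals of Mathematics 162* (2005), 1335–1351.

[2] Anandkumar, A., Tan, V. Y. F., Huang, F., and Willsky, A. S. High-dimensional structure estimation in Ising models: Local separation criterion. *The Annals of Statistics 40* (2012), 1346–1375.

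[3] Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. Structure learning of $H$-colorings. arXiv:1708.05118.

[4] Bresler, G., Gamarnik, D., and Shah, D. Structure learning of antiferromagnetic Ising models. In *Advances in Neural Information Processing Systems* (2014).

[5] Bresler, G., Mossel, E., and Sly, A. Reconstruction of Markov random fields from samples: Some observations and algorithms. In *APPROX–RANDOM* (2008), pp. 343–356.

[6] Briceño, R., Bulatov, A., Dalmau, V., and Larose, B. Dismantlability, connectedness, and mixing in relational structures. arXiv:1901.04398.

[7] Brightwell, G. R., and Winkler, P. Gibbs measures and dismantlable graphs. *Journal of Combinatorial Theory, Series B 78* (2000), 141–166.

[8] Frieze, A., and Raut, A. The maximum degree of the $r$th power of a sparse random graph. arXiv:2404.06410.

[9] Garapaty, K., Lokshtanov, D., Maji, H., and Pothen, A. The chromatic number of squares of random graphs. *Journal of Combinatorics 14* (2023), 507–537.

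[10] Janson, S., Łuczak, T., and Ruciński, A. *Random Graphs*. Wiley, 2000.

[11] Klivans, A., and Meka, R. Learning graphical models using multiplicative weights. In *FOCS* (2017), pp. 343–354.

[12] Nowakowski, R., and Winkler, P. Vertex-to-vertex pursuit in a graph. *Discrete Mathematics 43* (1983), 235–239.

[13] Semerjian, G. On the freezing of variables in random constraint satisfaction problems. *Journal of Statistical Physics 130* (2008), 251–293.

[14] Srivastava, P., and Wang, D. Inferring graphical structures. Manuscript.

## A Proof of Lemma 2.3(b)

The breadth-first tree from $v$ embeds, preserving depths, in a Galton–Watson tree with offspring law $\mathrm{Bin}(n,d/n)$. So it suffices to bound $X=\sum_j\rho^jZ_j$, where $Z_j$ is the size of generation $j$. Let $\Lambda(t)=\log\mathbf E[e^{tX}]$. Decomposing at the root gives
$$t\le\Lambda(t)\le t+d\left(e^{\Lambda(\rho t)}-1\right).\tag{4}$$

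Fix $d'\in(d,1/\rho)$ and put $C=1/(1-d'\rho)$. Choose $t_0>0$ such that $d(e^x-1)\le d'x$ for $0\le x\le C\rho t_0$. Truncate $X$ at a finite generation and use the same decomposition inductively. Since $t+d'C\rho t=Ct$, every truncation has logarithmic moment generating function at most $Ct$ on $[0,t_0]$. By monotone convergence, $\Lambda(t_0)\le Ct_0$.

Put $t_i=t_0\rho^{-i}$ and $y_i=\Lambda(t_i)$. By eq. (4),
$$y_{i+1}\le y_i/\rho+de^{y_i}\le(d+1/\rho)e^{y_i}.$$
Choose a constant $A\ge\max(2,2Ct_0)$ such that $(d+1/\rho)e^{x/2}\le e^x/2$ for all $x\ge A$. Let $i$ be the largest integer with $L_{i+1}\ge A$, so that $i=\log^*n-O(1)$. Induction gives $y_j\le L_{i+1-j}/2$ for $0\le j\le i$. In particular $y_i\le\frac12\log n$, and Markov's inequality yields
$$\mathbf P\left[X\ge\frac{2\log n}{t_i}\right]\le n^{-3/2}.$$
Since $1/t_i=O(\rho^{\log^*n})$, a union bound over $v$ completes the proof. □

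## B Proof of Lemma 3.7

For a small constant $\alpha\in(0,1)$, put
$$D_j=\lfloor L_{r+1-j}\rfloor\quad(j<r),\qquad D_r=\left\lfloor\frac{\alpha L_1}{Q^rL_{r+1}D_1\cdots D_{r-1}}\right\rfloor.$$
Since $L_r\ge e$, we have $D_j\ge2$ for $j<r$. Since $r<\log^*n$, the denominator is at most $(QL_2)^{\log^*n}=L_1^{o(1)}$. So $2\le D_r\le L_1$ for large $n$, and $P$ lies between $\alpha L_1/(2Q^rL_{r+1})$ and $\alpha L_1/(Q^rL_{r+1})$. These choices also give
$$\log D_1\le L_{r+1},\qquad\log D_j\le L_{r+2-j}\le2D_{j-1}\quad(2\le j\le r).\tag{5}$$

Let $T$ be the tree formed by joining the two towers, let $t$ be its number of vertices, and define
$$\operatorname{cost}(T)=\sum_{v\in T}\deg(v)\,(1+\log\deg(v))\ge t.$$
A vertex of level $j$ has degree $O(D_j)$, so level $j$ contributes
$$O\!\left(Q^{r-j}P\,\frac{1+\log D_j}{D_1\cdots D_{j-1}}\right).$$
By eq. (5), this is $O(Q^rPL_{r+1})$ for $j=1$ and $O(Q^{r-j}P)$ for $j\ge2$. The vertices inside bundles contribute $O(Q^rP)$. Therefore $\operatorname{cost}(T)=O(\alpha\log n)$, with a constant independent of $\alpha$ and $r$.

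Let $Y$ count the components of $G$ that are copies of $T$, activities included. The number $a_T$ of activity-preserving automorphisms of $T$ is at most $t\prod_v\deg(v)!\le e^{2\operatorname{cost}(T)}$. Hence
$$\mathbf E[Y]\ge\frac{n(n-1)\cdots(n-t+1)}{a_T}\left(\frac dn\right)^{t-1}\left(1-\frac dn\right)^{tn}\prod_{v\in T}\nu(w_v)\ge n\,e^{-O(\operatorname{cost}(T))}.$$
For small enough $\alpha$, this is at least $\sqrt n$.

Distinct components are vertex-disjoint. For two disjoint placements of $T$, the probability that both are components is the product of their probabilities times $(1-d/n)^{-t^2}=1+o(1)$. Thus $\mathbf E[Y(Y-1)]\le(1+o(1))\mathbf E[Y]^2$. Chebyshev's inequality now shows that $Y>0$ whp. □
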